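# When Is the True Disturbance Record a Typical Consistent Sample? Calibration for Non-explosive ARX Systems with Log-concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based stochastic data-driven predictive control replaces the unmeasured disturbance record by random records that are consistent with the data. We ask whether, for a fixed plant, the true record behaves like one more sample. We consider multivariable ARX systems with iid disturbances of known log-concave density, and full-rank data of length $T$ from a linear experiment with spectral radius at most $1+c_0/T$. For a fixed number of samples, the worst-case calibration error is of the order of a number $\kappa_T$ determined by the disturbance density, up to a power of $\log(1/\kappa_T)$. The constants depend only on the dimensions and on $c_0$. Consequently, the error vanishes uniformly over this class if and only if the Fisher information of the density is infinite in every direction. For uniformly distributed disturbances, the rate is $T^{-1/2}$ up to logarithms, even with repeated poles on the unit circle. We deduce a bound on the closed-loop violation probability of the true plant.

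## I. Introduction

Stochastic data-driven predictive control (DPC) builds predictors from recorded inputs, outputs, and disturbances. Since disturbances are rarely measured, Teutsch, Kerz, Wollherr, and Leibold [1] restrict the known disturbance density to the records that some ARX system could have combined with the measurements. They then impose the constraints for samples from this restriction. Later work adapts the samples online [2] or uses probabilistic error bounds around an estimated record [3].

The probabilities in [1] treat the unknown record as one of the samples. In an application, however, the plant is fixed, and the true record has generated the very regressors that define consistency. It is therefore unclear whether these probabilities describe what happens to the plant.

The sampler coincides with the posterior under a flat prior. If the regressors do not depend on the disturbances, it is exactly calibrated by translation invariance [4], [5]. In autoregressions, this fails even asymptotically near a unit root, as Sims and Uhlig showed for Gaussian noise [6]. See [7] for other regular densities, and [8], [9] for recent comparisons of posterior and frequentist inference with dependent data. Both examples in [1] have poles on or very near the unit circle, which suggests a negative answer. Yet both use uniformly distributed disturbances, and we show that this changes the outcome.

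Two earlier results point in this direction. Nielsen and Shephard [10] proved that, in a scalar first-order autoregression with exponential innovations, the likelihood ratio statistic has the same limit at every parameter value. Chernozhukov and Hong [11] proved asymptotic validity of posterior intervals for independent regression data with a density jump. Set-membership bounds [12] control the size of the consistent set, but not the position of the true plant within it. Uniformly valid confidence sets such as those in [13] use different procedures. To our knowledge, no earlier result bounds the calibration error of this sampler uniformly over marginally stable multivariable systems, or identifies the densities for which it vanishes.

This work contributes the following, for log-concave disturbances and non-explosive linear experiments with full-rank data.

- **C1:** A finite-sample bound on the calibration error that involves no stability margin, excitation level, or bound on the plant coefficients (Theorem 1).
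- **C2:** A lower bound that matches it up to logarithms for any fixed number of samples (Theorem 2). Together, they characterize uniform calibration by infinite Fisher information (Corollary 1).
- **C3:** A closed-loop violation bound for the fixed true plant (Corollary 2).

The main idea is to exchange the true plant with a sampled one. This feeds the difference of their disturbance records back through the dynamics, and the effect on the consistent records is smaller than that difference by a factor of order $\kappa_T$. We borrow Hellinger localization from [14] and block small-ball estimates from [15]. Averaging over the parameter, as in our lower bound, is in the spirit of [16].

*Organization.* Section II states the problem, and Section III studies the consistent records. Section IV contains the main results, Section V their closed-loop consequence, and Section VI examples. Section VII concludes.

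*Notation.* We write $|\cdot|$ for the Euclidean and Frobenius norms, $\rho(\cdot)$ for the spectral radius, $\mathrm{col}(\cdot)$ for stacking, and $e_i$ for unit coordinate vectors. A sequence $w_1,\dots,w_T\in\mathbb R^p$ is identified with a matrix $w\in\mathbb R^{p\times T}$. Positive constants $c,C$ may change between occurrences. They depend only on $p,m,T_{\mathrm p},c_0$, which are introduced below.

## II. Problem Setup & Preliminaries

This section defines the experiment, the calibration error, and the quantity $\kappa_T$.

### A. Problem Setup

As in [1], the plant is

$$y_t=\theta z_t+d_t,\qquad z_t=\mathrm{col}(\xi_t,u_t)\in\mathbb R^n, \tag{1}$$

with output $y_t\in\mathbb R^p$, input $u_t\in\mathbb R^m$, and unknown $\theta\in\mathbb R^{p\times n}$. The extended state $\xi_t\in\mathbb R^{n_\xi}$ stacks the previous $T_{\mathrm p}\ge1$ inputs and outputs, with $y_{t-1}$ last. We allow $m=0$ and put $D=pn$.

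Data are collected for $t=1,\dots,T$, where $T\ge8$, under the input $u_t=K\xi_t+v_t$. Then

$$\xi_{t+1}=A\xi_t+Bv_t+\tilde Ed_t,\qquad \tilde E=\mathrm{col}(0,I_p),$$

where $A$ and $B$ are determined by $\theta$ and $K$. Let $S=[z_1\cdots z_T]$ and $Y=[y_1\cdots y_T]$.

**Assumption 1 (Disturbances).** The $d_t$ are iid with a known log-concave density $f$, zero mean, and covariance $I_p$.

The covariance is normalized by a change of output coordinates, which does not affect the calibration error. We take $f$ upper semicontinuous and write $F(w)=\prod_tf(w_t)$. Unlike [1], we require log-concavity but not compact support.

**Assumption 2 (Experiment).** The quantities $\xi_1,K,v$ are deterministic, $S$ has full row rank almost surely, and $\rho(A)\le1+c_0/T$, where $c_0\ge0$.

Our upper bounds extend by conditioning to random $\xi_1,K,v$ that are independent of $d$.

### B. Sampling of Consistent Disturbance Data

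The consistent records are the matrices $Y-\theta'S$ with $\theta'\in\mathbb R^{p\times n}$. The sampler of [1] restricts $F$ to this affine space. Its free variables are an invertible affine function of $\theta'$, so it draws $\theta'$ from

$$\pi_Y(\theta')=\frac{F(Y-\theta'S)}{\int F(Y-\theta''S)\,d\theta''}. \tag{2}$$

Let $\theta^0,\theta^1,\dots,\theta^N$ be independent draws from (2), given the data.

**Definition 1 (Calibration error).** For a fixed plant and experiment, $\Delta_N$ is the total variation distance between the laws of

$$(\theta^i-\theta)_{i=1}^N\qquad\text{and}\qquad(\theta^i-\theta^0)_{i=1}^N.$$

Both laws include the randomness of the data and of the samples.

Thus, any statement about the position of the true plant relative to $N$ samples has the same probability as for a fresh sample, up to $\Delta_N$. Examples are its rank in a coordinate and its membership in their convex hull.

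**Problem 1.** For given $f$, determine the worst case of $\Delta_N$ under Assumption 2.

### C. Resolution of the Disturbance Density

We use the following standard facts [17], [18].

- **(F1)** Products, marginals, and linear images preserve log-concavity. Log-concave densities have exponential tails.
- **(F2)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$. Under Assumption 1, $f(x)\ge c$ for $|x|\le c$.
- **(F3)** For a log-concave random vector $X$, any seminorm, and $k\ge1$, we have $(\mathbb E\|X\|^k)^{1/k}\le Ck\,\mathbb E\|X\|$ with an absolute constant (Borell's lemma).

For $h\in\mathbb R^p$, define

$$\psi(h)=-\log\int\sqrt{f(x)f(x-h)}\,dx,\qquad H(h)=1-e^{-\psi(h)}.$$

The function $\psi$ is even, and it is convex by (F1). Since $2H(h)=\|\sqrt f-\sqrt{f(\cdot-h)}\|_{L^2}^2$, the function $\sqrt H$ is subadditive. Set

$$B_T=\{h:\psi(h)\le1/T\},\qquad r_T=\max_{h\in B_T}|h|,\qquad \kappa_T=\sqrt T\,r_T. \tag{3}$$

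The symmetric convex body $B_T$ consists of the shifts of $f$ that $T$ observations cannot reliably detect. Hence $\kappa_T$ compares the attainable resolution with the resolution $T^{-1/2}$ of averaging.

The Fisher information in direction $a$ is $\mathcal I(a)=4\|\partial_a\sqrt f\|_{L^2}^2$. It is infinite if this distributional derivative is not in $L^2$.

**Proposition 1 (Resolution).** Under Assumption 1, $c/\sqrt T\le\kappa_T\le4$. Moreover, $\kappa_T\to0$ if and only if $\mathcal I(a)=\infty$ for all $a\ne0$.

*Proof.* See Appendix A. ∎

## III. Properties of Consistent Disturbance Data

We first reduce calibration to a comparison of nearby plants driven by the same disturbances, and then develop the estimates for this comparison. Assumptions 1 and 2 hold throughout.

### A. Exchanging the True Plant with a Sample

Let $S_\delta$ be the regressor matrix of the plant $\theta+\delta$ under the same $\xi_1,K,v,d$. Define

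$$\Lambda_\delta(\gamma)=\frac{F(d-\gamma S_\delta)}{F(d)},\qquad Z_\delta=\int\Lambda_\delta(\gamma)\,d\gamma,\qquad q_\delta=\frac{\Lambda_\delta}{Z_\delta}.$$

Each $\Lambda_\delta$ is log-concave with $\Lambda_\delta(0)=1$. For a test function $\varphi$ of $N$ matrices with values in $[0,1]$, put $\mathcal T(q)=\int\varphi\,q^{\otimes N}$.

**Proposition 2 (Exchange identity).** We have $\mathbb E\varphi((\theta^i-\theta)_i)=\mathbb E\mathcal T(q_0)$ and

$$\mathbb E\varphi((\theta^i-\theta^0)_i)=\mathbb E\int q_\delta(-\delta)\,\mathcal T(q_\delta)\,d\delta. \tag{4}$$

Moreover, the unconditional density of $\theta^1$ at $\theta'$ under the plant $\theta$ is symmetric in $(\theta,\theta')$.

*Proof.* The first identity restates (2). The matrix $S$ is an affine function of $Y$ that does not involve $\theta$. It has full rank for almost every $Y$, because $\det SS^\top$ is a nonzero polynomial. For every $\theta'$, the map $Y\mapsto Y-\theta'S$ is triangular with unit Jacobian. Hence $(Y,\theta^0)$ has density

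$$F(Y-\theta S)\,\pi_Y(\theta')=F(Y-\theta'S)\,\pi_Y(\theta).$$

Integrating over $Y$ gives the symmetry. For (4), fix $\theta'=\theta+\delta$ and substitute $d=Y-\theta'S$ on the right. Then $S=S_\delta$, $\pi_Y(\theta'+\cdot)=q_\delta$, and $\pi_Y(\theta)=q_\delta(-\delta)$. ∎

If $q_\delta$ did not depend on $\delta$, calibration would be exact. We now quantify this dependence.

### B. Sensitivity to the Plant

Let $\bar S$ be the regressor matrix of $\theta$ for zero disturbances. Define

$$\Gamma_j=\mathrm{col}(I,K)A^{j-1}\tilde E,\qquad (G_\gamma w)_t=\sum_{j=1}^{t-1}\gamma\Gamma_jw_{t-j},$$

so that $\gamma S_0=\gamma\bar S+G_\gamma d$. The plant $\theta+\delta$ driven by $d$ has the same trajectory as the plant $\theta$ driven by $d+\delta S_\delta$. Therefore $\gamma S_\delta=\gamma S_0+G_\gamma(\delta S_\delta)$. As $G_\delta$ is nilpotent, iteration gives the finite sum

$$\gamma S_\delta-\gamma S_0=\sum_{j\ge0}G_\gamma G_\delta^{\,j}(\delta S_0). \tag{5}$$

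We measure sequences by the norm

$$\|w\|_\psi=\inf\Big\{x>0:\sum_t\psi(w_t/x)\le1\Big\}.$$

Let $|\cdot|_B$ be the norm with unit ball $B_T$. John's theorem provides a matrix $W$ with $|Wh|\le|h|_B\le\sqrt p\,|Wh|$. In particular, $|h|\le\sqrt p\,r_T|Wh|$. We measure parameter offsets by

$$\nu(\gamma)=\|\gamma\bar S\|_\psi+\sigma(\gamma),\qquad \sigma(\gamma)^2=\sum_{j=1}^T|W\gamma\Gamma_j|^2.$$

This is a deterministic norm, since $\nu(\gamma)=0$ forces $\gamma S_0=0$. Denote its unit ball by $\mathbb V$, and scale Lebesgue measure on offsets so that $\mathbb V$ has volume one. By Auerbach's lemma, there is a basis $b_1,\dots,b_D$ with $\nu(b_i)=1$ in which all coordinates of any $\gamma$ have modulus at most $\nu(\gamma)$.

**Lemma 1 (Small gain).** For all $w$ and $\gamma$,

$$\frac1{2T}\sum_t|Ww_t|\le\|w\|_\psi\le C\Big(\frac1T\sum_t|Ww_t|^2\Big)^{1/2}, \tag{6}$$

$$\mathbb E\|G_\gamma d\|_\psi\le C\sigma(\gamma),\qquad \mathbb E\|\gamma S_0\|_\psi\le C\nu(\gamma), \tag{7}$$

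$$\|G_\gamma w\|_\psi\le C\kappa_T\,\nu(\gamma)\,\|w\|_\psi. \tag{8}$$

*Proof.* Convexity gives $|h|_B\le1+T\psi(h)$. Summing this for $h=w_t/\|w\|_\psi$ proves the left inequality in (6).

For the right one, scale $w$ so that $\sum_t|w_t|_B^2=T/8$. Subadditivity of $\sqrt H$ and $H\le\psi$ yield

$$H(w_t)\le\lceil|w_t|_B\rceil^2/T\le(2+2|w_t|_B^2)/T\le1/2.$$

Thus $\sum_t\psi(w_t)\le2\sum_tH(w_t)\le5$, and $\|w\|_\psi\le5$ by convexity. This proves (6).

Now (7) follows from $\mathbb E|W(G_\gamma d)_t|^2\le\sigma(\gamma)^2$. Finally, Minkowski's inequality and both halves of (6) give

$$\|G_\gamma w\|_\psi\le\frac{C\sigma(\gamma)}{\sqrt T}\sum_t|w_t|\le\frac{C\sigma(\gamma)}{\sqrt T}\,Tr_T\|w\|_\psi.\qquad∎$$

Whether a perturbation changes the likelihood also depends on the realized record, for example on its distance from the boundary of the support. We therefore introduce the random norm $[w]$ with unit ball

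$$\{w:\ F(d+w)\ge e^{-1}F(d)\ \text{ and }\ F(d-w)\ge e^{-1}F(d)\}.$$

This set is almost surely a symmetric convex body. Call $w$ *predictable* if each $w_t$ is a function of $d_1,\dots,d_{t-1}$.

**Lemma 2 (Predictable perturbations).** If $w$ is predictable, then $\Pr([w]>x)\le C\,\mathbb E\|w\|_\psi/x$ for all $x>0$.

*Proof.* This is a stopped martingale estimate, given in Appendix B. ∎

### C. Localization of the Samples

The next lemma is the only step that uses the bound on $\rho(A)$.

**Lemma 3 (Localization).** Let $1/T\le\epsilon\le c$ and $\ell=\log(1/\epsilon)$. There is a deterministic $R\in[1,\ell^C]$ such that, with probability at least $1-C\epsilon$:

- (a) $\Lambda_0\ge e^{-1}$ on $\epsilon\mathbb V$, and hence $Z_0\ge\epsilon^D/e$;
- (b) $\Lambda_0\le\epsilon^{-C}$ everywhere;
- (c) $\Lambda_0(\gamma)\le\epsilon^{D+2}$ whenever $\nu(\gamma)\ge R/2$.

*Proof.* See Appendix C. ∎

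We record a consequence. Suppose that $\Lambda$ is log-concave, $\Lambda(0)=1$, and $\Lambda\le e\epsilon^{D+2}$ on $\{\nu=R\}$. Then $\Lambda(\gamma)\le(e\epsilon^{D+2})^{\nu(\gamma)/R}$ outside $R\mathbb V$. After decreasing $c$ if necessary, (a) gives

$$\int_{\nu>R}\Lambda\le CR^D\epsilon^{D+2}\le\epsilon Z_0. \tag{9}$$

Taking $\Lambda=\Lambda_0$ shows that

$$\Pr\big(\nu(\theta^1-\theta)>R\big)\le C\epsilon. \tag{10}$$

## IV. Calibration of the Sampler

We can now answer Problem 1.

### A. Uniform Upper Bound

**Theorem 1 (Calibration).** Under Assumptions 1 and 2, for every $N\ge1$,

$$\Delta_N\le CN\kappa_T\log^C(e+1/\kappa_T).$$

*Proof.* We may assume that $\epsilon:=\kappa_T$ is smaller than any given constant $c$, since otherwise the claim is trivial. By Proposition 1, $T$ is then large and $\epsilon\ge1/T$. Take $\ell$ and $R$ from Lemma 3.

*Step 1: A bound for all nearby plants.* Expand (5) in the Auerbach basis. For all $\gamma,\delta\in R\mathbb V$,

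$$[\gamma S_\delta-\gamma S_0]\le\lambda:=\epsilon+\sum_{k\ge2}\ \sum_{i_1,\dots,i_k}R^k\big[G_{b_{i_1}}\cdots G_{b_{i_{k-1}}}(b_{i_k}S_0)\big].$$

All sequences on the right are predictable. By (7), (8), and Lemma 2, each summand $X$ of order $k$ satisfies $\Pr(X>x)\le u_k/x$, where $u_k=CR^k(C\epsilon)^{k-1}\ge\epsilon^{k-1}$. Integration over $x\in(0,1)$ gives $\mathbb E\min(1,X)\le k\ell u_k$. There are $D^k$ such summands, and $R\epsilon$ is small. Hence

$$\mathbb E\min(1,\lambda)\le C\epsilon R^2\ell. \tag{11}$$

*Step 2: Comparison after a small dilation.* Suppose that $\lambda\le1$ and that the event of Lemma 3 holds. Put $s=1/(1+\lambda)$. For $\gamma,\delta\in R\mathbb V$ and $w=\gamma S_\delta-\gamma S_0$,

$$d-s\gamma S_\delta=s(d-\gamma S_0)+(1-s)(d-w/\lambda).$$

Since $[w/\lambda]\le1$, log-concavity gives $\Lambda_\delta(s\gamma)\ge e^{-(1-s)}\Lambda_0(\gamma)^s$. The same holds with the subscripts $0$ and $\delta$ exchanged. Using Lemma 3(b), we obtain

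$$\Lambda_\delta(s\gamma)\ge e^{-C\lambda\ell}\Lambda_0(\gamma), \tag{12}$$

$$\Lambda_\delta(\gamma)\le e^\lambda\Lambda_0(s\gamma)^{1+\lambda}\le e^{C\lambda\ell}\Lambda_0(s\gamma). \tag{13}$$

By Lemma 3(c) and the first inequality in (13), the tail bound (9) applies to $\Lambda_\delta$. Integrating (13) over $R\mathbb V$ and adding this tail yields $Z_\delta\le e^{C\lambda\ell}Z_0$.

Together with (12), this shows that every $q_\delta$ with $\delta\in R\mathbb V$, including $q_0$, dominates the single function

$$\underline q(\gamma)=e^{-C\lambda\ell}s^{-D}q_0(\gamma/s)\,\mathbf 1\{\gamma\in sR\mathbb V\}.$$

By (9), its integral $\mu$ satisfies $\mu\ge1-C\lambda\ell$.

*Step 3: Exchange.* On the same event, $\mathcal T(q_0)-\mathcal T(\underline q)\le1-\mu^N$. Therefore

$$\int q_\delta(-\delta)\mathcal T(q_\delta)\,d\delta\ge\mu\,\mathcal T(\underline q)\ge\mathcal T(q_0)-CN\lambda\ell.$$

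Off this event, the left side is nonnegative and $\mathcal T(q_0)\le1$. Thus (4) and (11) give

$$\mathbb E\varphi((\theta^i-\theta)_i)-\mathbb E\varphi((\theta^i-\theta^0)_i)\le CN\epsilon R^2\ell^2.$$

Taking the supremum over $\varphi$ and using $R\le\ell^C$ completes the proof. ∎

### B. Lower Bound

The order $\kappa_T$ cannot be improved for any density, even among Schur stable plants.

**Theorem 2 (Unavoidable error).** Let Assumption 1 hold and $T\ge C$. There are a Schur stable plant and an open-loop experiment satisfying Assumption 2 such that

$$\Delta_N\ge\Delta_1\ge c\,\kappa_T\qquad\text{for all }N\ge1.$$

The plant has a real pole in $[1-C/T,\,1-1/T]$.

*Proof.* The transition from the true plant to a sample is symmetric by Proposition 2. Calibration would make its increments nearly symmetric as well. These two properties limit how fast the spread of a sampled pole can vary with the true pole. Near one, however, this spread changes by a large factor over a distance of order $1/T$. Appendix D carries out the argument. ∎

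**Corollary 1 (Dichotomy).** Fix $p,m,T_{\mathrm p},c_0,N$, and $f$ satisfying Assumption 1. The supremum of $\Delta_N$ over all plants and experiments satisfying Assumption 2 tends to zero as $T\to\infty$ if and only if $\mathcal I(a)=\infty$ for all $a\neq0$.

*Proof.* Combine Theorems 1 and 2 with Proposition 1. ∎

**Remark 1.** Appendix D uses pulse inputs, but requiring persistently exciting inputs does not remove the lower bound. At a full-rank experiment, $q_0$ is almost surely $L^1$-continuous in $v$, by dominated convergence and (F1). Hence $\Delta_1$ is continuous in $v$, and persistently exciting inputs of any attainable order are dense.

## V. Closed-loop Properties

In closed loop, the regressor $z_k$ depends on both the true plant and the samples. The next result allows arbitrary dependence of this kind.

Form scenarios $\omega^i=(\theta^i,d^i)$, $i=0,\dots,N$, with fresh draws $d^i$ from $f$. Let $\mathbb W$ be a set computed from $\omega^1,\dots,\omega^N$ by a measurable rule. We require that adding a common matrix to all $\theta^i$ translates $\mathbb W$ accordingly. The *nominal risk* of the rule is $\varepsilon_0=\Pr(\omega^0\notin\mathbb W)$. Let $\mathbb Y$ be the output constraint set.

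**Corollary 2 (Constraint satisfaction for the true plant).** Let Assumptions 1 and 2 hold. For any controller and any time $k$ of the control phase, let $\mathcal F_k$ be the event that

$$\theta'z_k+d'\in\mathbb Y\qquad\text{for all }(\theta',d')\in\mathbb W.$$

Then, with probability taken over data, samples, and online disturbances,

$$\Pr(\mathcal F_k\text{ and }y_k\notin\mathbb Y)\le\varepsilon_0+CN\kappa_T\log^C(e+1/\kappa_T).$$

*Proof.* The event implies $(\theta,d_k)\notin\mathbb W$. The latter depends only on $(\theta^i-\theta)_i$ and on $(d_k,d^1,\dots,d^N)$, which is independent of the data and of the sampled parameters. Its probability is therefore at most $\varepsilon_0+\Delta_N$. Apply Theorem 1. ∎

If $\mathbb W$ is the smallest coordinate box containing the scenarios, as in [19], exchangeability gives $\varepsilon_0\le2(D+p)/(N+1)$. For convex $\mathbb Y$, the direct sampling scheme of [1] enforces $\mathcal F_k$ whenever it is feasible, with $\mathbb W$ the convex hull of its first $N$ scenarios. The nominal risk of this hull need not equal the risk parameter chosen in [1].

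The corollary does not require the parameter uncertainty to be small relative to the disturbances. It thus covers weak excitation and operation far outside the range of the data.

## VI. Examples

*1) Uniform disturbances.* Let $f$ be uniform on a convex body $\mathbb D$. Integration along chords parallel to $h$ gives

$$H(h)=1-\frac{\mathrm{vol}(\mathbb D\cap(\mathbb D+h))}{\mathrm{vol}(\mathbb D)}\ge\min\Big(1,\frac{|h|}{\mathrm{diam}\,\mathbb D}\Big).$$

Unit covariance implies $\mathrm{diam}\,\mathbb D\le2(p+1)$ [18], so $\kappa_T\le2(p+1)/\sqrt T$. The worst case under Assumption 2 therefore satisfies

$$\frac c{\sqrt T}\le\sup\Delta_N\le\frac{CN\log^CT}{\sqrt T}\qquad(T\ge C).$$

The plants and disturbance laws in both examples of [1] belong to this class. One plant is an integrator, and the other has spectral radius about $1.0007$ with $T=55$. We have not evaluated the constants, so we claim no numerical guarantee at that data length.

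*2) Softer edges.* For $p=1$ and $\alpha\ge1$, let $f$ be a rescaling of a density proportional to $(1-|x|)_+^{\alpha-1}$. For small $h>0$, splitting the integral at distance $2h$ from the edges shows that $H(h)$ is of order

$$h^\alpha+(\alpha-1)^2h^2\int_h^1x^{\alpha-3}\,dx.$$

This gives the following orders, with constants depending on $\alpha$.

| Density | Order of $\kappa_T$ | Uniformly calibrated as $T\to\infty$ |
|---|---|---|
| Uniform ($\alpha=1$) | $T^{-1/2}$ | yes |
| $1<\alpha<2$ | $T^{1/2-1/\alpha}$ | yes |
| Triangular ($\alpha=2$) | $(\log T)^{-1/2}$ | yes |
| $\alpha>2$ | $1$ | no |

All these densities satisfy the disturbance assumption of [1]. Bounded support alone therefore does not ensure uniform calibration.

## VII. Conclusion

For log-concave disturbances and non-explosive linear experiments, the number $\kappa_T$ determines, up to logarithms, how far the true record can be from a typical consistent sample. The discrepancy near unit roots disappears exactly when the Fisher information is infinite in every direction, which includes the uniform disturbances used in [1]. We do not know whether the logarithmic factor is needed or whether the dependence on $N$ is optimal. Explosive experiments, nonlinear feedback during data collection, and unknown densities are not covered.

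## Appendix

### A. Proof of Proposition 1

By (F2), $\psi(h)\le C$ for $|h|\le c$. Convexity gives $\psi(h)\le C|h|$ there, so $r_T\ge c/T$.

For $a=h/|h|$, we have $|h|=\int a^\top(x-h/2)\,(f(x-h)-f(x))\,dx$. Factoring the difference of densities and applying the Cauchy–Schwarz inequality gives $|h|^2\le2H(h)(4+|h|^2)$. For $h\in B_T$, this implies $|h|^2\le16/T$.

Let $\mu$ be the probability measure whose density is the squared modulus of the unitary Fourier transform of $\sqrt f$. By Plancherel's theorem,

$$H(h)=\int(1-\cos h^\top\omega)\,d\mu(\omega),\qquad \mathcal I(a)=4\int(a^\top\omega)^2d\mu(\omega).$$

If $\mathcal I(a)<\infty$ for a unit vector $a$, then $\psi(xa)\le2H(xa)\le x^2\mathcal I(a)/4$ for small $x$. Hence $\liminf\kappa_T>0$.

Conversely, suppose that $\kappa_T\ge\kappa>0$ along a subsequence. Choose $h_T\in B_T$ with $|h_T|=r_T$, and pass to a further subsequence with $h_T/r_T\to a$. Since $r_T\to0$, Fatou's lemma gives $\mathcal I(a)/8\le\liminf H(h_T)/r_T^2\le\kappa^{-2}$. ∎

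### B. Proof of Lemma 2

By scaling, take $x=1$. The sequence

$$\tilde w_t=w_t\,\mathbf 1\Big\{\sum_{j\le t}\psi(w_j)\le1\Big\}$$

is predictable, and it equals $w$ if $\|w\|_\psi\le1$. By convexity, $Q_1:=\sum_tH(\tilde w_t)\le\min(1,\|w\|_\psi)$.

Put $X_t=\sqrt{f(d_t-\tilde w_t)/f(d_t)}-1$. Given the past, $X_t$ has mean $-H(\tilde w_t)$ and second moment at most $2H(\tilde w_t)$. Thus

$$Q_2=\sum_tX_t^2,\qquad Q_3=\sum_t\big(X_t+H(\tilde w_t)\big)$$

satisfy $\mathbb EQ_2\le2\mathbb EQ_1$ and, by orthogonality of martingale increments, $\mathbb EQ_3^2\le2\mathbb EQ_1$.

By Markov's inequality, outside an event of probability at most $C\,\mathbb E\|w\|_\psi$, we have $\tilde w=w$ and $Q_1,Q_2,|Q_3|\le1/6$. Then $|X_t|\le1/2$, so $\log(1+X_t)\ge X_t-X_t^2$. Consequently,

$$\log\frac{F(d-w)}{F(d)}\ge2(Q_3-Q_1-Q_2)\ge-1.$$

The same argument applies to $-w$. ∎

### C. Proof of Lemma 3

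Let $k=\lceil24(D+2)\ell\rceil$. Since $1/T\le\epsilon\le c$, we may assume $\lfloor T/(k+1)\rfloor\ge n_\xi$.

*Step 1: Growth of impulse responses.* Fix $\gamma$, and put $g_j=W\gamma\Gamma_j$ and $\sigma_L^2=\sum_{j\le L}|g_j|^2$. For $n_\xi\le L\le T$, let $b=\lfloor L/n_\xi\rfloor$. The eigenvalues of $A^b$ have modulus at most $e^{c_0}$. The Cayley–Hamilton theorem for $A^b$ gives

$$g_{j+n_\xi b}=\sum_{i=0}^{n_\xi-1}a_i\,g_{j+ib},\qquad\sum_i|a_i|\le(1+e^{c_0})^{n_\xi}.$$

Split $(g_j)$ into blocks of length $b$. After the first $n_\xi$ blocks, the Euclidean norm of each block is at most $C$ times the largest norm among its $n_\xi$ predecessors. The first $n_\xi$ blocks lie in $[1,L]$, and $4n_\xi$ blocks cover $[1,2L]$. Hence $\sigma_{2L}\le C\sigma_L$. Iterating from $L=\lfloor T/(k+1)\rfloor$ gives

$$\sigma(\gamma)\le k^C\sigma_L. \tag{14}$$

*Step 2: Small-ball estimate.* Keep this $L$, let $w=\gamma S_0$, and first suppose $\sigma(\gamma)>0$. For $t>L$, given $d_1,\dots,d_{t-L-1}$, the vector $Ww_t$ is a constant plus $\sum_{j\le L}g_jd_{t-j}$. One of its coordinates has variance at least $\sigma_L^2/p$. By (F1) and (F2), the conditional probability of $|Ww_t|\le x$ is at most $Cx/\sigma_L$.

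Consider the $L$ disjoint progressions $\{i+L,\dots,i+kL\}$, $1\le i\le L$. By successive conditioning, $|Ww_t|\le x$ holds throughout a given progression with probability at most $(Cx/\sigma_L)^k$. By Markov's inequality, except with twice this probability, more than half of the progressions contain a larger value. Then (6) gives $\|w\|_\psi>Lx/(4T)\ge cx/k$. Together with (14), this yields

$$\Pr\big(\|w\|_\psi\le\tau\sigma(\gamma)\big)\le(k^C\tau)^k\qquad(\tau>0). \tag{15}$$

We claim that, for every $\gamma\ne0$,

$$\Pr\big(\|w\|_\psi\le\tau\nu(\gamma)\big)\le(k^C\tau)^{k/2}. \tag{16}$$

It suffices to consider $\nu(\gamma)=1$ and $\tau\le1/16$. If $\sigma(\gamma)\ge\sqrt\tau$, apply (15). Otherwise $\|\gamma\bar S\|_\psi\ge3/4$, so the event forces $\|G_\gamma d\|_\psi\ge1/2$. By (7) and (F3), this has probability at most $(Ck\sqrt\tau)^k$.

*Step 3: Hellinger bound.* Let $x\ge1$ and $Q=\sum_t\min(\psi(w_t),x)$. Successive conditioning gives

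$$\mathbb E\Lambda_0(\gamma)\le1,\qquad\mathbb E\big[\sqrt{\Lambda_0(\gamma)}\,e^Q\big]\le1.$$

If $\|w\|_\psi>x$, convexity gives $\sum_t\psi(w_t)>x$, and thus $Q\ge x$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sqrt{\Lambda_0(\gamma)}\le e^{-x}+\Pr(\|w\|_\psi\le x)^{1/2}.$$

For $\nu(\gamma)\ge1$, take $x=\sqrt{\nu(\gamma)}$ and use (16) and $e^{-x}\le(k/x)^{k/4}$. With $R_1=k^C$, we obtain for all $\gamma$

$$\mathbb E\sqrt{\Lambda_0(\gamma)}\le\max(1,\nu(\gamma)/R_1)^{-k/8}.$$

Define $V(\gamma)=\max(1,\nu(\gamma)/R_1)^{k/8-D-1}$. Then $\mathbb E\int V\sqrt{\Lambda_0}\le(D+1)R_1^D$. Hence, with probability at least $1-\epsilon$,

$$\int V\sqrt{\Lambda_0}\le(D+1)R_1^D/\epsilon. \tag{17}$$

*Step 4: Uniform bounds.* By Lemma 2 and (7), $\sum_i[b_iS_0]\le1/\epsilon$ with probability at least $1-C\epsilon$. Then $[\gamma S_0]\le1$ on $\epsilon\mathbb V$, which proves (a).

For any $\gamma$, part (a) and log-concavity give $\sqrt{\Lambda_0}\ge(\Lambda_0(\gamma)/e)^{1/4}$ on $(\gamma+\epsilon\mathbb V)/2$. Inserting this in (17) gives, for small $\epsilon$,

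$$\Lambda_0(\gamma)^{1/4}\inf_{(\gamma+\epsilon\mathbb V)/2}V\le CR_1^D\epsilon^{-D-1}\le\epsilon^{-D-2}.$$

Since $V\ge1$, (b) follows. If $\nu(\gamma)\ge7R_1$, the infimum is at least $3^{k/8-D-1}\ge\epsilon^{-2(D+2)}$. This proves (c) with $R=14R_1\le\ell^C$. ∎

### D. Proof of Theorem 2

*Step 1: Removing the inputs.* Set $K=0$, $\xi_1=0$, and $T'=T-(T_{\mathrm p}+1)m$. Apply $v_t=e_i$ at $t=T'+1+(i-1)(T_{\mathrm p}+1)$ for $i=1,\dots,m$, and $v_t=0$ otherwise. The input part of $z_t$ vanishes up to time $T'$ and then runs once through the unit coordinate vectors.

Each column of input coefficients thus occurs in exactly one of the last $T-T'$ factors in (2), and integrating it out replaces that factor by one. The remaining coefficients are sampled exactly as for $m=0$ and data length $T'$. Marginalization does not increase total variation, and $\kappa_{T'}\ge\kappa_T/2$ for large $T$. We may therefore assume $m=0$.

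For large $T$, the rank condition holds because $\det SS^\top$ is a nonzero polynomial, as separated output pulses show. We now have $A(\theta+\delta)=A(\theta)+\tilde E\delta$ and

$$\nu(\delta)=|W\delta P^{1/2}|,\qquad P=\sum_{j=0}^{T-1}A^j\tilde E\tilde E^\top(A^j)^\top.$$

*Step 2: A pole near one.* Rotate the outputs so that $r_Te_1\in B_T$. Let $\theta_\circ$ be the plant $y_t=e_1e_1^\top y_{t-1}+d_t$. Its matrix $A$ has the simple eigenvalue one, with left eigenvector $\tilde Ee_1$, and all other eigenvalues are zero.

On a small closed ball $\mathcal N$ around $\theta_\circ$, this eigenvalue continues smoothly to a real eigenvalue $1-x(\theta)$. Let $\alpha,\beta$ be smooth left and right eigenvectors with $\alpha^\top\beta=1$, and let primes denote evaluation at $\theta'=\theta+\delta$. We choose these objects, depending only on $p$ and $T_{\mathrm p}$, so that for $\theta,\theta'\in\mathcal N$ the other eigenvalues have modulus below $1/2$, $|\tilde E^\top\alpha-e_1|\le1/2$, and $\alpha'^\top\beta\ge1/2$.

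The identity $\alpha'^\top\tilde E\delta\beta=(x-x')\,\alpha'^\top\beta$ gives

$$|x'-x-J|\le C|\delta|\,|\delta\beta|,\qquad J:=-\alpha^\top\tilde E\delta\beta. \tag{18}$$

In particular, the gradient of $x$ does not vanish on $\mathcal N$.

*Step 3: Spread of the sampled pole.* Let $1/T\le x\le1/4$. The first $T_{\mathrm p}$ terms of $P$ form the controllability Gramian of a block companion pair. Their sum is at least $cI$ on the compact set $\mathcal N$. Hence $P\succeq cI$ and

$$T_{\mathrm p}P\succeq c\sum_{j=0}^{T-T_{\mathrm p}}A^j\beta\beta^\top(A^j)^\top\succeq\frac cx\,\beta\beta^\top.$$

It follows that

$$|\delta|\le Cr_T\,\nu(\delta),\qquad|\delta\beta|\le Cr_T\sqrt x\,\nu(\delta). \tag{19}$$

Conversely, $\alpha^\top P\alpha\le C/x$ and $\alpha^\top\beta=1$ give $|P^{-1/2}\beta|\ge c\sqrt x$. Also, $|Wr_Te_1|\le1$ gives $|W^{-\top}\tilde E^\top\alpha|\ge r_T/2$. The maximum $J_{\max}$ of the linear functional $J$ on $\mathbb V$ is the product of these two norms. Together with (19),

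$$c\,r_T\sqrt x\le J_{\max}\le Cr_T\sqrt x.$$

Now let $\delta=\theta^1-\theta$. On the event of Lemma 3, $q_0\le\epsilon^{-C}$. The slab $|J|\le uJ_{\max}$ occupies a fraction at most $Du/R$ of $R\mathbb V$, because the central section is the largest and $R\mathbb V$ contains a double cone over it. With (10), we get

$$\Pr(|J|\le uJ_{\max})\le C\epsilon+\epsilon^{-C}u,\qquad\Pr(|J|>RJ_{\max})\le C\epsilon.$$

Thus, for every $\eta>0$, there is $b\ge1$ such that, for large $T$,

$$\Pr\Big(b^{-1}\le\frac{|J|}{r_T\sqrt x}\le b\Big)\ge1-\eta. \tag{20}$$

Both $b$ and the threshold on $T$ depend only on $\eta$ and the dimensions.

*Step 4: Test functions.* From here on, $d\theta$ is ordinary Lebesgue measure. Fix a Lipschitz function $\zeta$ with values in $[0,1]$, supported in $\mathcal N$, with $\zeta(\theta_\circ)=1$. Near zero, the image of $\zeta^2d\theta$ under $x$ has a density between two positive constants $c_1\le C_1$. Take $b$ from (20) for $\eta=c_1/(24C_1)$, and set

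$$M=20b^4,\qquad a=(24b)^2/T,\qquad s=r_T\sqrt a.$$

Then $s/a=\kappa_T/(24b)$, so $3bs\le a/2$ by Proposition 1.

Fix an even Lipschitz function $\chi$ with values in $[0,1]$ that equals one for $1/b\le|u|\le2b$ and vanishes unless $1/(2b)\le|u|\le3b$. Let $g$ be the continuous function that equals one on $[2a,Ma]$, vanishes outside $[a,2Ma]$, and is linear in between. Define

$$o(j)=\frac sj\,\chi(j/s),\qquad U(x,j)=o(j)\,g(x+j/2),$$

with $o(0)=0$. The function $o$ is odd and bounded by $2b$. The function $U$ is bounded by $2b$, is $C/s$-Lipschitz in $j$, and vanishes unless $a/2\le x\le3Ma$.

Let $\mathcal M=\{\theta\in\mathcal N:a/2\le x\le3Ma\}$. For large $T$, this set has volume at most $Ca$ and consists of Schur stable plants covered by Step 3. Put $\bar\Delta=\sup_{\theta\in\mathcal M}\Delta_1$.

*Step 5: The two symmetries.* The expression $\zeta(\theta)\zeta(\theta')U(x,x'-x)$, read as zero outside $\mathcal N\times\mathcal N$, changes sign when $\theta$ and $\theta'$ are exchanged. By the symmetry in Proposition 2, with $\theta'=\theta^1$,

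$$\int_{\mathcal M}\zeta(\theta)\,\mathbb E_\theta\big[\zeta(\theta')U(x,x'-x)\big]\,d\theta=0.$$

By (10) with $\epsilon=1/T$, we have $\nu(\delta)\le\log^CT$ except with probability $C/T\le Cr_T$. On this event, (18) and (19) show that replacing $x'-x$ by $J$, and then $\zeta(\theta')$ by $\zeta(\theta)$, changes the bracket by at most $Cr_T\log^CT$. Hence

$$\Big|\int_{\mathcal M}\zeta^2\,\mathbb E_\theta U(x,J)\,d\theta\Big|\le Ca\,r_T\log^CT. \tag{21}$$

Next, $\theta^1-\theta^0$ has a symmetric law, and $o(J)$ is an odd function of $\delta$. Definition 1 gives $|\mathbb E_\theta o(J)|\le4b\bar\Delta$. Therefore

$$\Big|\int_{\mathcal M}\zeta^2g(x)\,\mathbb E_\theta o(J)\,d\theta\Big|\le Ca\bar\Delta. \tag{22}$$

*Step 6: Comparison.* We have

$$U(x,J)-g(x)o(J)=\frac s2\,\chi(J/s)\,\frac{g(x+J/2)-g(x)}{J/2}.$$

Whenever $\chi(J/s)\ne0$, we have $|J|/2\le a/4$. The difference quotient then has the following properties.

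- For $x<Ma/2$, it is nonnegative.
- For $5a/4\le x\le7a/4$, it equals $1/a$. Here $\mathbb E_\theta\chi(J/s)\ge1/2$ by (20).
- For $Ma/2\le x\le3Ma$, it is at least $-1/(Ma)$. Here $\mathbb E_\theta\chi(J/s)\le\eta$ by (20), since $\sqrt{M/2}/b>3b$.

The integral in (21) therefore exceeds that in (22) by at least

$$\frac s2\Big(\frac{c_1}4-3C_1\eta\Big)=\frac{c_1s}{16}.$$

Dividing by $a$ yields

$$\bar\Delta\ge c\,\frac sa-Cr_T\log^CT\ge\kappa_T\Big(c-\frac{C\log^CT}{\sqrt T}\Big).$$

For $T\ge C$, some plant in $\mathcal M$ thus has $\Delta_1\ge c\kappa_T$. Finally, $\Delta_N\ge\Delta_1$ by marginalization. ∎
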